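# Sharp Finite Sample Bounds for Prediction Error Identification with Undermodelling

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how many data points are needed for the empirical identification cost to approximate its expected value uniformly over a Box–Jenkins model class. Suppose that system and model have order $m$, and that the poles, and the zeros of the noise filters, have modulus at most $\eta$. We show that a constant times

$$\frac{\sqrt m}{(1-\eta)\,\epsilon^2}\Big(m+\log\frac1{(1-\eta)\delta}\Big)$$

data points give *relative* accuracy $\epsilon$ with probability $1-\delta$, and we prove a matching lower bound. The input is arbitrary, no identifiability is assumed, and the system need not belong to the model class. The expected cost of the identified model is then within a factor $1+4\epsilon$ of the best possible.

**Keywords:** System identification, finite sample properties, undermodelling, lower bounds

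## 1 Introduction

In this paper we revisit the finite sample analysis of the quadratic prediction error method by Weyer and Campi (1999). They bounded the difference between the empirical and the expected cost uniformly over a linear model class. Their accuracy is the same for all models, so it is dictated by the worst one. It grows exponentially with the orders, and the exponent of $1/(1-\eta)$ grows with the orders as well.

Our main result (Section 2) bounds the difference at each model by a fraction of that model's own cost. We determine the best possible fraction, up to a constant factor, as a function of the confidence, the stability margin, the two orders and the sample size. The sample size needed is proportional to the power $3/2$ of the order and, apart from a necessary logarithm, to the first power of $1/(1-\eta)$.

The proof uses a partition of the frequency axis in place of a net in the parameter space. On a short arc, all the filters of the model class can be expanded in one small family of functions, and it is enough to control the noise along these functions.

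### 1.1 The data generation mechanism

Write $z=q^{-1}$ for the backward shift and fix $0<\eta<1$. We call a polynomial *admissible of order $m$* if it has real coefficients and equals $\prod_{k=1}^m(1-\alpha_kz)$ with all $|\alpha_k|\le\eta$. The data satisfy

$$y(t)=y_0(t)+H_0e(t),\qquad H_0=C_0/D_0,\qquad t\in\mathbb Z,$$

where $C_0,D_0$ are admissible of order $n_0\ge1$. The input $u$ and the noise-free output $y_0$ are arbitrary bounded deterministic sequences. The variables $e(t)$ are independent, with zero mean and variance $\sigma^2>0$, and

$$E\exp\big(e(t)^2/(\nu\sigma)^2\big)\le2$$

for some $\nu$. Weyer and Campi (1999) treat the case of Gaussian noise, for which $\nu=2$ will do, and $y_0=G_0u$ with $G_0$ rational of order $n_0$.

### 1.2 Model class

The models are

$$G(\theta)=B/A,\qquad H(\theta)=C/D,$$

where $A,C,D$ are admissible of order $n_1\ge1$, and $B$ is any real polynomial of degree at most $n_1$ without constant term. The set of all such $\theta=(A,B,C,D)$ is denoted by $\Theta$.

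The class of Weyer and Campi (1999) is the subset $\Theta_0$ in which

$$B=b_1z\prod_{k=2}^{n_1}(1-b_kz),\qquad |b_1|\le\beta,\qquad |b_k|\le\mu\ \ (k\ge2),$$

for given $\beta,\mu>0$. We prove upper bounds on $\Theta$ and lower bounds on $\Theta_0$.

### 1.3 The identification criterion

The prediction error is $\varepsilon(t,\theta)=H^{-1}(\theta)\big(y(t)-G(\theta)u(t)\big)$. The empirical and the expected cost are

$$V_N(\theta)=\frac1N\sum_{t=1}^N\varepsilon^2(t,\theta),\qquad \bar V_N(\theta)=EV_N(\theta).$$

The prediction error estimate $\hat\theta_N$ minimises $V_N$ over a set $\Theta'\subseteq\Theta$ chosen by the user. Its quality is measured by comparing $\bar V_N(\hat\theta_N)$ with $\inf_{\Theta'}\bar V_N$.

## 2 The main result

Put

$$n=n_0+n_1,\qquad \ell=\frac1{1-\eta},\qquad \tau=\ell\sqrt n,\qquad \tau_1=\ell\sqrt{n_1},$$

and, for $0<\delta<1$,

$$\kappa=\tau\Big(n_1+\log\frac1\delta\Big)+\tau_1\log\ell,\qquad \kappa_0=\tau\log\frac{2n_1}\delta+\tau_1\log\ell .$$

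Note that $\kappa_0\le\kappa$.

**Theorem 2.1** *There is a constant $K$, depending only on $\nu$, such that for every $N\ge1$, with probability at least $1-\delta$,*

$$\sup_{\theta\in\Theta}\frac{|V_N(\theta)-\bar V_N(\theta)|}{\bar V_N(\theta)}\le\epsilon:=K\Big(\sqrt{\frac\kappa N}+\frac\kappa N\Big).\tag{1}$$

*If $u=y_0=0$, then $\kappa$ may be replaced by $\kappa_0$. Both statements also hold when $e(t)=0$ for $t\le0$, as for a system started at rest, provided $N\ge4n\ell$.*

**Theorem 2.2** *Suppose $\epsilon\le1/2$. With probability at least $1-\delta$, for every $\Theta'\subseteq\Theta$ and every minimiser $\hat\theta_N$ of $V_N$ over $\Theta'$,*

$$\bar V_N(\hat\theta_N)\le(1+4\epsilon)\inf_{\Theta'}\bar V_N .$$

**Proof:** By (1), $(1-\epsilon)\bar V_N(\hat\theta_N)\le V_N(\hat\theta_N)\le V_N(\theta)\le(1+\epsilon)\bar V_N(\theta)$ for all $\theta\in\Theta'$. ∎

The next theorem, proved in Appendix A, shows that neither result can be improved by more than a constant factor.

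**Theorem 2.3** *There are absolute constants $c,K_1>0$ with the following property. Let the noise be Gaussian, and let $\eta\ge1/2$, $n_1\ge2$, $\mu\ge1$, $U>0$, $\delta\le1/4$ and $N\ge K_1\kappa$. Each of the following statements holds for some $H_0$, some $\sigma$ and some input with $|u(t)|\le U$.*

*(i) For $y_0=0$, with probability greater than $\delta$,*

$$\sup_{\theta\in\Theta_0}\frac{|V_N(\theta)-\bar V_N(\theta)|}{\bar V_N(\theta)}\ge c\sqrt{\frac\kappa N}.$$

*(ii) There is a finite set $\Theta'\subset\Theta_0$ such that every estimator $\tilde\theta$ with values in $\Theta'$ satisfies*

$$\bar V_N(\tilde\theta)\ge\Big(1+c\sqrt{\frac\kappa N}\Big)\min_{\Theta'}\bar V_N$$

*with probability greater than $\delta$, for some plant $G_0\in\{G(\theta):\theta\in\Theta_0\}$.*

*(iii) If also $n_0\ge2n_1$ and $N\ge4n\ell$, then every estimator $\tilde\theta$ with values in $\Theta$ satisfies*

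$$\bar V_N(\tilde\theta)\ge\Big(1+c\,\frac{\tau(n_1+\log(1/\delta))}N\Big)\min_{\Theta_0}\bar V_N$$

*with probability greater than $\delta$, for some such plant.*

*The estimators may use $H_0$, $\sigma$, $u$ and the entire output sequence.*

Theorem 2.1 and part (i) show that the worst-case relative accuracy is of order $\sqrt{\kappa/N}$, jointly in $\delta,\eta,n_0,n_1$ and $N$. Part (ii) shows that no other method has a better guarantee valid for all $\Theta'$. Part (iii) shows that the sample size $n_1\sqrt n/(1-\eta)$ is also needed when the full class is used. The plants in (ii) and (iii) have order $n_1$, so they lie in the setting of Weyer and Campi (1999) whenever $n_0\ge n_1$.

The form of $\kappa$ has a simple explanation. The spectrum of the noise in the prediction error can concentrate in a band of width $1/\tau$, but in no narrower band. Such a band carries about $N/\tau$ independent observations, and a suitable input lets all $n_1$ coefficients of $B$ be fitted to them. This gives the term $\tau n_1$. The term $\tau_1\log\ell$ arises because the noise model can choose where the band lies.

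The accuracy $\epsilon$ does not depend on the noise variance, the size of the input, or the gains of the plant and the model. Multiplying it by $\sup_{\Theta_0}\bar V_N$ gives an absolute bound of the kind in Weyer and Campi (1999), with rate $N^{-1/2}$ and no factor $\log N$. In Theorem 2.2 this supremum, which can be exponentially large in $n$, is replaced by the cost of the best model.

Related uniform bounds appear in Weyer et al (1999), Campi and Weyer (2002) and Vidyasagar and Karandikar (2008). The closest recent results we know of are the PAC-Bayesian bound of order $(\log N)^{3/2}/\sqrt N$ for quadratic loss in Petreczky et al (2026a), and the uniform bound of order $\log N/\sqrt N$ for bounded signals in Petreczky et al (2026b). These cover multivariable systems, and the second also nonlinear ones. They are absolute bounds for stationary stochastic inputs, with constants that depend on the gains of the system and the predictors.

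Rates of order $1/N$ for the excess cost are known under further assumptions. Stamouli et al (2024) require a correctly specified and identifiable model, and Ziemann et al (2024) require a class that is convex or correctly specified. Part (ii) rules out such rates in our generality. Chatzikiriakos and Iannelli (2026) allow undermodelling, for a finite model set and a measured state.

## 3 Derivation of the main result

We scale so that $\sigma=1$. The notation $a\lesssim b$ means that $a$ is at most $b$ times a constant depending only on $\nu$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

It suffices to obtain failure probability $\lesssim\delta$, since dividing $\delta$ by a constant changes $\kappa$ and $\kappa_0$ only by constant factors. Both costs are almost surely continuous in $\theta$. We may therefore restrict $\theta$ to a countable dense set and disregard null sets that depend on $\theta$.

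A square summable sequence $f$ is identified with the function $f(\omega)=\sum_tf_t\mathrm e^{-\mathrm it\omega}$. Thus products are convolutions, $\bar f$ is the conjugate function, and

$$\|f\|^2=\sum_t|f_t|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|f|^2,\qquad \|f\|_\infty=\sup_\omega|f(\omega)|.$$

The operator $\Pi$ sets all entries outside $1\le t\le N$ to zero. With

$$h=h_\theta=H_0D/C,\qquad s=s_\theta=\Pi H^{-1}(\theta)\big(y_0-G(\theta)u\big),$$

we have

$$N\bar V_N=\|s\|^2+N\|h\|^2,\tag{2}$$

$$N(V_N-\bar V_N)=2\sum_ts_t\,(he)(t)+\big(\|\Pi he\|^2-E\|\Pi he\|^2\big).\tag{3}$$

Lemmas 3.1 and 3.2 are deterministic. Lemmas 3.3 and 3.4 then bound the two terms of (3).

For $|\alpha|\le\eta$ and real $\omega$, the function $\varphi(\omega)=\log(1-\alpha\mathrm e^{\pm\mathrm i\omega})$ satisfies

$$|\varphi'|\le\ell,\qquad|\varphi''|\le|1-\alpha\mathrm e^{\pm\mathrm i\omega}|^{-2}\le\ell^2.\tag{4}$$

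In the strip $|\operatorname{Im}\omega|\le1/(2\ell)$ we have $|\alpha\mathrm e^{\pm\mathrm i\omega}|\le\sqrt\eta\le1-1/(2\ell)$. So $\varphi$ is analytic there, with $|\varphi''|\le4\ell^2$.

Divide the frequency circle into $J=\lceil8\pi\tau_1\rceil$ equal arcs $I_j$ with midpoints $\omega_j$. Their length lies between $1/(5\tau_1)$ and $1/(4\tau_1)$. Let $1_j$ be the indicator function of $I_j$, and let $p_j=\sup_{I_j}|h|$.

**Lemma 3.1** *There are numbers $x_j\ge1$, independent of $\theta$, such that $\sum_j\mathrm e^{-x_j}\lesssim\delta/n_1$ and, for all $\theta\in\Theta$,*

$$\sum_jp_j^2\lesssim\tau\|h\|^2,\qquad\sum_jx_jp_j^2\lesssim\kappa_0\|h\|^2 .$$

**Proof:** Let $I_j^*$ be the union of $I_j$ and its two neighbours. Define

$$m_j=\ell^{-2}\sum_\alpha\sup_{\omega\in I_j^*}|1-\alpha\mathrm e^{-\mathrm i\omega}|^{-2},\qquad T_j=\ell\sqrt{n_1+m_j},$$

where the sum runs over the $2n_0$ factors $1-\alpha z$ of $C_0D_0$. Then $m_j\le2n_0$ and $\tau_1\le T_j\le2\tau$.

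The arc $I_j^*$ has length at most $1/\ell$, so $|1-\alpha\mathrm e^{-\mathrm i\omega}|$ varies on it by at most a factor 2. The mean of $|1-\alpha\mathrm e^{-\mathrm i\omega}|^{-2}$ over the circle is $(1-|\alpha|^2)^{-1}\le\ell$. Hence

$$\sum_jm_j\le8n_0J/\ell\lesssim n_0\sqrt{n_1}.\tag{5}$$

By (4), $|(\log|h|^2)''|\le4T_j^2$ on $I_j^*$. For $\omega\in I_j$, the interval with centre $\omega$ and radius $1/(5T_j)$ lies in $I_j^*$. The mean of $\log|h|^2$ over this interval is at least $\log|h(\omega)|^2-1$, because the linear Taylor term averages to zero. Jensen's inequality gives $p_j^2\lesssim T_j\int_{I_j^*}|h|^2$. Therefore

$$\sum_jp_j^2/T_j\lesssim\|h\|^2,\tag{6}$$

which implies the first bound.

Now take

$$r_j=\max\Big\{\frac1J,\frac{m_j}{2n_0\sqrt{n_1}}\Big\}\le1,\qquad x_j=\log\frac{3n_1}{\delta r_j}.$$

By (5), $\sum_jr_j\lesssim1$, so $\sum_j\mathrm e^{-x_j}\lesssim\delta/n_1$. Since $\sqrt{m_j}\log(2n_0/m_j)\le\sqrt{2n_0}$,

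$$T_j\log\frac1{r_j}\le\tau_1\log J+\ell\sqrt{m_j}\log\frac{2n_0\sqrt{n_1}}{m_j}\lesssim\tau_1\log\ell+\tau\log(2n_1).$$

Thus $T_jx_j\lesssim\kappa_0$, and (6) gives the second bound. ∎

**Comment on Lemma 3.1.** The width of a spectral peak is governed by the second derivative of $\log|h|$, to which each pole and zero contributes at most $\ell^2$. This is why the order enters $\tau$ through its square root.

Let $\Lambda=\{\lambda\in\mathbb Z+\mathrm i\mathbb Z:|\lambda|\le\sqrt{n_1}+1\}$, so that $|\Lambda|\lesssim n_1$. On $I_j$ use the coordinate $\xi=J(\omega-\omega_j)/\pi\in[-1,1]$, and define

$$\phi_{j\lambda k}=1_j\,\mathrm e^{\lambda\xi}\xi^k,\qquad\lambda\in\Lambda,\quad k\ge0 .$$

**Lemma 3.2** *Let $g$ be a product of at most $4n_1$ factors $(1-\alpha\mathrm e^{\pm\mathrm i\omega})^{\pm1}$ with $|\alpha|\le\eta$ and any choice of signs. For each $j$ there are $\lambda\in\Lambda$ and scalars $a_k$ such that, pointwise,*

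$$1_jg=\sum_{k\ge0}a_k\phi_{j\lambda k},\qquad|a_k\phi_{j\lambda k}|\le\mathrm e^4\,2^{-k}\,1_j|g| .$$

**Proof:** Regard $\log g$ as an analytic function of $\xi$ on the disc $|\xi|\le2$, where $|\omega-\omega_j|\le1/(4\tau_1)$. Its derivative at $\xi=0$ has modulus at most $4n_1\ell\pi/J\le\sqrt{n_1}/2$. Choose $\lambda\in\Lambda$ within $1/\sqrt2$ of this derivative.

The Taylor remainder after the linear term is at most $\frac12\cdot16\tau_1^2\cdot(4\tau_1)^{-2}=\frac12$. Hence $g=g(\omega_j)\mathrm e^{\lambda\xi}\mathrm e^{\chi(\xi)}$, with $\chi$ analytic and $|\chi|\le2$ on the disc. By Cauchy's estimate, the $k$th Taylor coefficient of $\mathrm e^\chi$ has modulus at most $\mathrm e^22^{-k}$. Finally, $|g(\omega_j)\mathrm e^{\lambda\xi}|\le\mathrm e^2|g|$. ∎

**Lemma 3.3** *Outside an event of probability $\lesssim\delta$, for all $\theta\in\Theta$,*

$$\Big|\sum_ts_t\,(he)(t)\Big|\lesssim\sqrt\kappa\,\|s\|\,\|h\| .$$

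**Proof:** Write $X(f)=\sum_tf_te(t)$. The sum to be bounded is $X(\bar hs)$.

The sequence $w=ACs$ is supported in $[1,N+2n_1]$, and it equals $DAy_0-DBu$ for $2n_1<t\le N$. So it belongs to the complex span $W$ of the sequences $\Pi z^ky_0$ and $\Pi z^ku$, $0\le k\le2n_1$, and the unit impulses at times $1,\dots,2n_1$ and $N+1,\dots,N+2n_1$. The space $W$ does not depend on $\theta$, and its dimension is at most $8n_1+2$. Moreover,

$$\bar hs=g\bar H_0w,\qquad g=\bar D/(\bar CAC),$$

and Lemma 3.2 applies to $g$.

Let $\mathcal E$ be a fixed complex subspace of dimension $d$. With probability at least $1-\mathrm e^{-x}$,

$$|X(f)|\lesssim\sqrt{d+x}\,\|f\|\qquad\text{for all }f\in\mathcal E .$$

This follows from the sub-Gaussian tail of $X(f)$ and a union bound over a $1/2$-net of the unit sphere with at most $5^{2d}$ points. Apply it to every space $\mathcal E=\phi_{j\lambda k}\bar H_0W$, with $x=x_j+k$. The total failure probability is $\lesssim|\Lambda|\sum_j\mathrm e^{-x_j}\lesssim\delta$.

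By Lemma 3.2, $1_j\bar hs=\sum_ka_k\phi_{j\lambda k}\bar H_0w$, and the $k$th term has norm $\lesssim2^{-k}p_j\|1_js\|$. Summing over $k$ and then over $j$,

$$|X(\bar hs)|\lesssim\sum_j\sqrt{n_1+x_j}\;p_j\|1_js\|\le\Big(\sum_j(n_1+x_j)p_j^2\Big)^{1/2}\|s\| .$$

By Lemma 3.1, the last sum is $\lesssim(n_1\tau+\kappa_0)\|h\|^2\lesssim\kappa\|h\|^2$. ∎

**Lemma 3.4** *Outside an event of probability $\lesssim\delta$, for all $\theta\in\Theta$,*

$$\big|\,\|\Pi he\|^2-E\|\Pi he\|^2\big|\lesssim\big(\sqrt{N\kappa_0}+\kappa_0\big)\|h\|^2 .$$

**Proof:** We first replace the time window by band-limited ones. Selberg's construction (see Vaaler (1985)) gives continuous real functions $\psi_-\le1_{[1/2,N+1/2]}\le\psi_+$ on $\mathbb R$ with the following properties. They are bounded in modulus by 3 and are $O(t^{-2})$ at infinity. Their integrals are $N\pm J$, and $\int\psi_\pm(t)\mathrm e^{-\mathrm it\omega}dt=0$ for $|\omega|\ge2\pi/J$.

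By Poisson summation, $\sum_{t\in\mathbb Z}\psi_\pm(t)=N\pm J$ and

$$\sum_{t\in\mathbb Z}\psi_\pm(t)\mathrm e^{-\mathrm it\omega}=0\qquad\text{for }2\pi/J\le|\omega|\le\pi .\tag{7}$$

In particular $\sum_t|\psi_\pm(t)-1_{[1,N]}(t)|=J$ and $\sum_t\psi_\pm(t)^2\le3(N+J)$. Define

$$Q_\pm(f,f')=\sum_t\psi_\pm(t)\Big[(fe)(t)\overline{(f'e)(t)}-E\,(fe)(t)\overline{(f'e)(t)}\Big].$$

These forms are sesquilinear, and $E|Q_\pm(f,f')|\le2(N+J)\|f\|\|f'\|$. Norm convergent series may therefore be substituted term by term. Since $E(he)(t)^2\le\|h\|^2$,

$$Q_-(h,h)-J\|h\|^2\le\|\Pi he\|^2-E\|\Pi he\|^2\le Q_+(h,h)+J\|h\|^2.\tag{8}$$

Fix a sign and drop it from the notation. The variable $Q(f,f')$ is the centred quadratic form in $e$ with matrix $\mathsf A=(F')^*\Psi F$. Here $F,F'$ denote convolution with $f,f'$, and $\Psi$ denotes multiplication by $\psi(t)$. By (7), $\mathsf A=0$ if $f$ and $f'$ are supported on arcs that are neither equal nor adjacent. In all cases,

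$$\|\mathsf A\|_{\rm op}\le3\|f\|_\infty\|f'\|_\infty,\qquad\|\mathsf A\|_{\rm HS}\le\sqrt{3(N+J)}\,\|f\|\,\|f'\|_\infty .$$

The Hanson–Wright inequality (Rudelson and Vershynin (2013)) states that, with probability at least $1-4\mathrm e^{-x}$, such a form has modulus $\lesssim\sqrt x\|\mathsf A\|_{\rm HS}+x\|\mathsf A\|_{\rm op}$. It is applied here to the real and imaginary parts, and it extends to our infinite sums by truncating $e$. Thus

$$|Q(f,f')|\lesssim\sqrt{x(N+J)}\,\|f\|\,\|f'\|_\infty+x\|f\|_\infty\|f'\|_\infty .\tag{9}$$

Apply (9) to all pairs $f=H_0\phi_{j\lambda k}$, $f'=H_0\phi_{j'\lambda'k'}$ on equal or adjacent arcs, with $x=2\min(x_j,x_{j'})+k+k'$. The total failure probability is $\lesssim|\Lambda|^2\sum_j\mathrm e^{-2x_j}\lesssim\delta$.

Expand $D/C$ by Lemma 3.2. Inequality (9) is homogeneous in $f$ and in $f'$, and the factors $2^{-k-k'}$ make the sums over $k,k'$ converge. We obtain

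$$|Q(1_jh,1_{j'}h)|\lesssim\sqrt{N+J}\,\|1_jh\|\sqrt{x_{j'}}\,p_{j'}+\sqrt{x_jx_{j'}}\,p_jp_{j'} .$$

Each $j$ is paired with three values of $j'$. The Cauchy–Schwarz inequality and Lemma 3.1 now give

$$|Q(h,h)|\lesssim\big(\sqrt{(N+J)\kappa_0}+\kappa_0\big)\|h\|^2 .$$

As $J\lesssim\kappa_0$, the lemma follows from (8). ∎

**Comment on Lemma 3.4.** The band-limited windows come from Selberg's proof of the large sieve, and Moitra (2015) uses them in the same two-sided way for Vandermonde matrices. Bounding a random quadratic form frequency by frequency is also familiar from random Toeplitz matrices (Meckes (2007)) and spectral estimation (Lamperski (2023)). Lemmas 3.1 and 3.2 are what make these ideas work uniformly over a rational model class.

**Proof of Theorem 2.1:** By (2), $\|h\|^2\le\bar V_N$ and $2\|s\|\|h\|\le\sqrt N\,\bar V_N$. Inserting Lemmas 3.3 and 3.4 in (3) gives (1). If $u=y_0=0$, then $s=0$ and only Lemma 3.4 is needed.

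Suppose now that $e(t)=0$ for $t\le0$. Identity (3) and both lemmas remain valid, since their proofs use only an upper bound on the variances. By (4), $\sum_kkh_k^2\le\|h\|\|h'\|\le2n\ell\|h\|^2$. For $N\ge4n\ell$ it follows that

$$E\|\Pi he\|^2=\sum_{k\ge0}(N-k)_+h_k^2\ge N\|h\|^2/2 .$$

So (2) holds within a factor 2, and the same argument applies. ∎

## 4 Concluding remarks

We have shown that the empirical prediction error cost approximates its expectation, uniformly over the model class, with relative accuracy of order $\sqrt{\kappa/N}$, and that this order is exact. It is also the best guarantee on the relative excess cost that any method can give for all subsets of the class.

Some questions remain open. We have not evaluated the constant $K$. The lower bounds concern worst-case inputs and noise levels, and particular experiments can behave better: without an input, Theorem 2.1 needs only of order $\sqrt n\log n$ stationary data points for fixed $\eta$, $\delta$ and $\epsilon$. Finally, for the particular choice $\Theta'=\Theta_0$, Theorems 2.2 and 2.3(iii) leave a gap between $N^{-1/2}$ and $N^{-1}$ in the excess cost. There is no such gap for the uniform deviation on $\Theta_0$.

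## References

[1] Campi, M. C., and E. Weyer (2002). "Finite sample properties of system identification methods." *IEEE Trans. Automatic Control*, vol. 47, pp. 1329–1334.

[2] Chatzikiriakos, N., and A. Iannelli (2026). "Finite-sample LTI system identification from a misspecified finite model set." arXiv:2610.40387.

[3] Lamperski, A. (2023). "Non-asymptotic pointwise and worst-case bounds for classical spectrum estimators." arXiv:2303.11908.

[4] Ledoux, M., and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

[5] Lee, W. S., P. L. Bartlett, and R. C. Williamson (1998). "The importance of convexity in learning with squared loss." *IEEE Trans. Information Theory*, vol. 44, pp. 1974–1980.

[6] Meckes, M. W. (2007). "On the spectral norm of a random Toeplitz matrix." *Electron. Commun. Probab.*, vol. 12, pp. 315–325.

[7] Moitra, A. (2015). "Super-resolution, extremal functions and the condition number of Vandermonde matrices." *Proc. STOC*. arXiv:1408.1681.

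[8] Petreczky, M., M. Al Ahdab, and J. Leth (2026a). "PAC-Bayesian bounds for learning partially observed stochastic linear time-invariant state-space systems with inputs and sub-Gaussian noise." arXiv:2609.08740.

[9] Petreczky, M., J. Leth, E. Lukács, and B. Daróczy (2026b). "From PAC bounds on the generalization error to PAC bounds on the parameter estimation error." arXiv:2611.09767.

[10] Rudelson, M., and R. Vershynin (2013). "Hanson–Wright inequality and sub-Gaussian concentration." *Electron. Commun. Probab.*, vol. 18, no. 82.

[11] Stamouli, C., I. Ziemann, and G. J. Pappas (2024). "Rate-optimal non-asymptotics for the quadratic prediction error method." arXiv:2404.07937.

[12] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[13] Vaaler, J. D. (1985). "Some extremal functions in Fourier analysis." *Bull. Amer. Math. Soc.*, vol. 12, pp. 183–216.

[14] Vidyasagar, M., and R. L. Karandikar (2008). "A learning theory approach to system identification and stochastic adaptive control." *J. Process Control*, vol. 18, pp. 421–430.

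[15] Wahlberg, B. (1991). "System identification using Laguerre models." *IEEE Trans. Automatic Control*, vol. 36, pp. 551–562.

[16] Weyer, E., and M. C. Campi (1999). "Finite sample properties of system identification methods." *Proc. 38th IEEE Conference on Decision and Control*, Phoenix.

[17] Weyer, E., R. C. Williamson, and I. M. Y. Mareels (1999). "Finite sample properties of linear model identification." *IEEE Trans. Automatic Control*, vol. 44, pp. 1370–1383.

[18] Ziemann, I., S. Tu, G. J. Pappas, and N. Matni (2024). "Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss." *Proc. ICML*.

## A Lower bounds

We work under the assumptions of Theorem 2.3, so all constants are absolute. We take $\sigma=1$ and construct bounded inputs. Multiplying $u$ and $e$ by a common factor then gives $|u(t)|\le U$ without changing any ratio of costs.

The plan is to find many models with equal cost, and to break the tie by a perturbation too small to detect. This is a standard device for non-convex classes; see Lee et al (1998).

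Given $H_0$, a square summable input $u$, and $\theta_1,\dots,\theta_M\in\Theta_0$ with $M\ge2$, write

$$h_i=h_{\theta_i},\qquad f_i=H_0^{-1}G(\theta_i)u .$$

From here on, the subscripts $i,j$ label models. We call this a *tied family of index $T$* if, for some $v>0$ and all $i\ne j$,

- (a) $\|\Pi h_if_i\|^2+N\|h_i\|^2=Nv$;
- (b) $\|f_i\|^2\lesssim N/T$;
- (c) $\|\Pi h_if_i\|^2-\langle\Pi h_jf_j,h_jf_i\rangle\gtrsim Nv$.

**Lemma A.1** *Consider a tied family of index $T$, and let $0<\kappa'\le N$ satisfy $\kappa'\lesssim T\log(M/\delta)$. Put $\gamma=c_1\sqrt{\kappa'/N}$ with $c_1>0$ a sufficiently small constant. Any rule for guessing $i$ from data generated by $G_0=\gamma G(\theta_i)$ errs with probability greater than $\delta$ for some $i$. Moreover, parts (i) and (ii) of Theorem 2.3 hold with $\kappa'$ in place of $\kappa$.*

**Proof:** The data are equivalent to $H_0^{-1}y=\gamma f_i+e$. By (b), $\|\gamma f_i\|^2\le c_2\log(M/\delta)$, where $c_2$ can be made as small as we wish.

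If $M\ge\max(16,1/\delta)$, the mutual information between a uniform index and the data is at most $\max_i\|\gamma f_i\|^2/2\le c_2\log M$. Fano's inequality (Tsybakov (2009), Chapter 2) gives an average error probability of at least $1-c_2-\log2/\log M>1/4$.

Otherwise $\log(M/\delta)\le3\log(1/\delta)$. Let $Z$ be standard normal. The best test between $i=1$ and $i=2$ has average error probability

$$P\big(Z>\gamma\|f_1-f_2\|/2\big)\ge P\big(Z>\sqrt{3c_2\log(1/\delta)}\big)>\delta,$$

because $\delta\le1/4$ and $c_2$ is small. This proves the first claim.

When $G_0=\gamma G(\theta_i)$, (2) and (a) give, for every $j$,

$$N\bar V_N(\theta_j)=Nv-2\gamma\langle\Pi h_jf_j,h_jf_i\rangle+\gamma^2\|\Pi h_jf_i\|^2 .$$

Hence $\bar V_N(\theta_i)\le v$. If $c_3$ is the constant in (c), then for $j\ne i$

$$\bar V_N(\theta_j)-\bar V_N(\theta_i)\ge(2c_3\gamma-\gamma^2)v\gtrsim\gamma v .$$

Part (ii) follows, with $\Theta'=\{\theta_1,\dots,\theta_M\}$.

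For (i), let $y_0=0$ and put $\zeta_i=\bar h_i\Pi h_if_i$. The model $\theta_i$ and the model obtained from it by negating $B$ both have expected cost $v$. Their empirical costs differ by $4|X(\zeta_i)|/N$. So the supremum in (i) is at least $2S/(Nv)$, where $S=\max_i|X(\zeta_i)|$.

Condition (c) reads $\langle\zeta_i-\zeta_j,f_i\rangle\gtrsim Nv$. Together with (b), it gives $\|\zeta_i-\zeta_j\|\gtrsim v\sqrt{NT}$. Sudakov's inequality states that $ES\gtrsim\sqrt{\log M}\min_{i\ne j}\|\zeta_i-\zeta_j\|$, and the mean and median of a norm of a centred Gaussian vector are comparable (Ledoux and Talagrand (1991), Chapter 3). Thus $S\gtrsim v\sqrt{NT\log M}$ with probability at least $1/2$.

Also, $S\ge|X(\zeta_1-\zeta_2)|/2\gtrsim v\sqrt{NT\log(1/\delta)}$ with probability greater than $\delta$. The larger of these two bounds gives (i). ∎

**Lemma A.2** *There are real even polynomials $P_1,\dots,P_M$ of degree less than $n_1$, without zeros in the open unit disc, such that $M\ge2$, $\log M\gtrsim n_1$, and*

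$$\|\alpha P_i-\alpha'P_j\|^2\ge\|\alpha P_i\|^2/12\qquad\text{for all }i\ne j\text{ and }\alpha,\alpha'>0 .$$

**Proof:** Let $d=\lfloor(n_1-1)/4\rfloor$. If $d<64$, take $P_1=1$ and $P_2=-1$.

Otherwise let $M=\lfloor\mathrm e^{d/64}\rfloor$, and draw independent uniform subsets $S_1,\dots,S_M$ of $\{1,\dots,d\}$. By Hoeffding's inequality, $|S_i\setminus S_j|<d/8$ has probability at most $\mathrm e^{-d/32}$. So some outcome has $|S_i\setminus S_j|\ge d/8$ for all $i\ne j$.

Let $Q_i$ be the real polynomial of degree at most $2d$ that equals 1 at $\exp(\pm2\pi\mathrm ik/(2d+1))$ for $k\in S_i$, and 0 at the other $(2d+1)$th roots of unity. Replace each of its factors $w-w_0$ with $|w_0|<1$ by $1-\bar w_0w$. This keeps the coefficients real, preserves the modulus on the circle, and removes the zeros from the open disc.

Parseval's identity at the roots of unity gives $\|Q_i\|\le1$ and

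$$\|\alpha Q_i-\alpha'Q_j\|^2\ge\frac{2\alpha^2|S_i\setminus S_j|}{2d+1}\ge\frac{\alpha^2}{12}.$$

Take $P_i(w)=Q_i(w^2)$. ∎

**Lemma A.3** *There is a tied family of index $\tau$ with $\log M\gtrsim n_1$.*

**Proof:** *The noise filters.* Put $R=(1+\eta z)/(1-\eta z)$ and $\rho=(1+\eta)/(1-\eta)$. For $|\omega|\le\pi$ we have $|1-\eta\mathrm e^{-\mathrm i\omega}|^2\ge\ell^{-2}+\omega^2/5$. Bernoulli's inequality then gives, for integers $m\ge1$,

$$|R^m|^2\le\frac{\rho^{2m}}{1+m\ell^2\omega^2/5},\qquad\|R^m\|^2\lesssim\frac{\rho^{2m}}{\ell\sqrt m}.\tag{10}$$

Take $H_0=R^{n_0}$ and $H(\theta_i)=R^{-n_1}$, so that every $h_i$ equals $h=R^n$. We have $(\log h)'(0)=-\mathrm it_*$, where $t_*=2n\eta/(1-\eta^2)\le n\ell$. Also $|(\log h)''|\le2\tau^2$ by (4). Using (10), we get

$$|h|\ge\rho^n\mathrm e^{-\tau^2\omega^2},\qquad|h'+\mathrm it_*h|\le2\tau^2|\omega||h|\lesssim\tau\rho^n.\tag{11}$$

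*Signals in the noisy band.* We use Laguerre functions (see Wahlberg (1991)). Let

$$a=1-\frac1\tau,\qquad L=\frac{\sqrt{1-a^2}}{1-az},\qquad\Phi=\frac{z-a}{1-az}.$$

The map $\Phi$ is an automorphism of the unit disc, and $|d\Phi/d\omega|=|L|^2\le2\tau$ on the circle. Hence $\|LP(\Phi)\|=\|P\|$ for every polynomial $P$. Choose an integer $r$ with $|r+t_*-(N+1)/2|\le1/2$. For an even polynomial $P$ of degree less than $n_1$, put $F=z^rhLP(\Phi)$. We claim that

$$\|\Pi F\|\asymp\rho^n\|P\|.\tag{12}$$

The upper bound follows from $|h|\le\rho^n$. For the lower bound, since $P$ is even, half of the energy of $LP(\Phi)$ lies where $\operatorname{Re}\Phi\ge0$. There $(1+a^2)\cos\omega\ge2a$, which implies $|\omega|\le3/\tau$. By (11), $\|F\|\gtrsim\rho^n\|P\|$.

Next, $|L'|\le\tau|L|$ and $\|P'\|\le n_1\|P\|$, so $\|(LP(\Phi))'\|\lesssim n_1\tau\|P\|$. With (11), this gives

$$\Big(\sum_t(t-r-t_*)^2|F_t|^2\Big)^{1/2}=\big\|(h'+\mathrm it_*h)LP(\Phi)+h\,(LP(\Phi))'\big\|\lesssim n_1\tau\rho^n\|P\| .$$

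For integers $t$ outside $[1,N]$ we have $|t-r-t_*|\ge N/2$. Therefore $\|F-\Pi F\|\lesssim(n_1\tau/N)\rho^n\|P\|$. Since $N\ge K_1n_1\tau$, (12) follows when $K_1$ is large enough.

*The models.* Take the polynomials of Lemma A.2 and put $f_i=z^rLP_i(\Phi)$. Multiply each $P_i$ by a positive number so that $\|\Pi hf_i\|^2=N\rho^{2n}/\tau$. These $f_i$ are produced by $A=1$ and

$$B_i=\beta_0z(1-az)^{n_1-1}P_i(\Phi),\qquad u=\beta_0^{-1}z^{r-1}(1-az)^{1-n_1}H_0L .$$

The polynomial $B_i/z$ has degree less than $n_1$ and no zeros in $|z|<1$. Since $\mu\ge1$, we have $\theta_i\in\Theta_0$ for small $\beta_0>0$.

Condition (a) holds with $v=\rho^{2n}/\tau+\|h\|^2$, and $v\asymp\rho^{2n}/\tau$ by (10). By (12), $\|f_i\|^2=\|P_i\|^2\asymp N/\tau$, which gives (b). By (12) and Lemma A.2, the left side of (c) is

$$\tfrac12\|\Pi h(f_i-f_j)\|^2\gtrsim\rho^{2n}\|P_i\|^2\asymp N\rho^{2n}/\tau\asymp Nv .\tag{13}$$

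∎

**Lemma A.4** *There is an absolute constant $\ell_0$ such that, for $\ell\ge\ell_0$, there is a tied family of index $\tau_1$ with $M\ge\sqrt\ell$.*

**Proof:** Let $\Gamma\ge1$ be a constant to be fixed below. Put $\ell_0=16\Gamma^2$ and $M=\lceil\ell/(2\Gamma)\rceil\ge2\sqrt\ell$. Let $m=\lfloor n_1/2\rfloor$ and, for $1\le i\le M$,

$$\xi_i=\frac{(i-1)\Gamma}{\tau_1}\le\frac1{2\sqrt{n_1}},\qquad\cos\vartheta_i=\frac{2\eta\xi_i}{1+\eta^2},\qquad C_i=(1-2\eta z\cos\vartheta_i+\eta^2z^2)^m .$$

Take $H_0=1$, $D_i=1$ and $A_i=C_i$, so that $h_i=1/C_i$. Direct expansion gives

$$|h_i|^2=\big(4\eta^2(\cos\omega-\xi_i)^2+(1-\eta^2)^2\sin^2\vartheta_i\big)^{-m}.$$

Let $p=(1-\eta^2)^{-2m}$. Since $7/8\le\sin^{2m}\vartheta_i\le1$ and $m\ell^2\asymp\tau_1^2$, we have

$$|h_i|^2\lesssim\frac p{1+\tau_1^2(\cos\omega-\xi_i)^2},$$

and $|h_i|^2\gtrsim p$ wherever $|\cos\omega-\xi_i|\le1/\tau_1$. For $i\ne j$, at each frequency one of $|h_i|^2,|h_j|^2$ is $\lesssim p/\Gamma^2$. Integrating, and using $0\le\xi_i\le1/2$, we obtain

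$$\|h_i\|^2\asymp\frac p{\tau_1},\qquad\|h_i^2\|^2\gtrsim\frac{p^2}{\tau_1},\qquad\|h_ih_j\|^2\lesssim\frac{p^2}{\Gamma^2\tau_1},$$

with constants independent of $\Gamma$.

The sequence $zh_i^2$ is supported in $t\ge1$, and $\|(zh_i^2)'\|\le3n_1\ell\|h_i^2\|$ by (4). We may assume $K_1\ge6$, so that $N\ge6n_1\ell$. It follows that $\|\Pi zh_i^2\|\ge\|h_i^2\|/2$.

Set $v=2\max_i\|h_i\|^2$ and $f_i=\alpha_izh_i$, with $\alpha_i>0$ determined by (a). These $f_i$ are produced by $B_i=\beta_0\alpha_iz$ and an input impulse of height $1/\beta_0$ at time 0. Again $\theta_i\in\Theta_0$ for small $\beta_0$.

We have $Nv/2\le\|\Pi h_if_i\|^2\le Nv$. Hence $\alpha_i^2\lesssim N/p$, which gives (b). Finally,

$$|\langle\Pi h_jf_j,h_jf_i\rangle|\le\sqrt{Nv}\,\alpha_i\|h_ih_j\|\lesssim Nv/\Gamma,$$

so (c) holds once $\Gamma$ is large enough. ∎

**Proof of Theorem 2.3:** If $\ell\ge\ell_0$ and $\tau_1\log\ell\ge\kappa/2$, use the family of Lemma A.4. Otherwise $\kappa\lesssim\tau(n_1+\log(1/\delta))$, and we use the family of Lemma A.3. In both cases $\kappa\lesssim T\log(M/\delta)$, and Lemma A.1 gives (i) and (ii).

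For (iii), use the family of Lemma A.3 with $\kappa'=\tau(n_1+\log(1/\delta))$, and let $G_0=\gamma G(\theta_i)$ as in Lemma A.1. This plant is in the model class, and $n_0-n_1\ge n/3$. By (2) and (10),

$$V^*:=\min_{\Theta_0}\bar V_N=\min_\Theta\|h_\theta\|^2\le\|R^{n_0-n_1}\|^2\lesssim\rho^{2(n_0-n_1)}/\tau .$$

Also by (2), $\bar V_N(\theta)\ge V^*+\|s_\theta\|^2/N$ for every $\theta\in\Theta$.

Since $N\ge4n\ell$, we have $r\ge1$, so $(G_0-G(\theta))u$ vanishes for $t\le0$. Causality then gives

$$\gamma\Pi hf_i-\Pi R^{n_1}G(\theta)u=\Pi R^{n_1}H(\theta)s_\theta .\tag{14}$$

The right side has norm at most $\rho^{2n_1}\|s_\theta\|$, because $\|H(\theta)\|_\infty\le\rho^{n_1}$.

Given $\tilde\theta$, guess the index $j$ for which $\gamma\Pi hf_j$ is nearest to $\Pi R^{n_1}G(\tilde\theta)u$. By Lemma A.1, for some $i$ this guess is wrong with probability greater than $\delta$. When it is wrong, the left side of (14) at $\tilde\theta$ has norm at least $\frac\gamma2\min_{j\ne i}\|\Pi h(f_i-f_j)\|$. By (13),

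$$\frac{\|s_{\tilde\theta}\|^2}N\gtrsim\gamma^2\,\frac{\rho^{2n-4n_1}}\tau\gtrsim\frac{\kappa'}N\,V^* .$$

This proves (iii). ∎
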